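# Minimax Estimation of Quantile Surfaces from Pathwise Derivatives of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** A simulation run often returns the pathwise derivatives of its output with respect to $p$ parameters. We determine how much derivatives up to order $k$ help in estimating an output quantile, as a function of the parameters, from $n$ independent runs. We assume that the quantile is Hölder smooth of order $s\ge k$, that the output density is bounded away from zero near the quantile, and that this density stays bounded when weighted by a moment of the derivatives. The minimax mean square error, at the worst parameter value and over all sequential designs, is of order $1/n$ if $p<k$, $(\log n)/n$ if $p=k$, and $n^{-2s/(2s+p-k)}$ if $p>k$. If the weighted joint density of the output and its gradient is also bounded, the dimension $p-k$ is replaced by $\max\{(p-k)/k,\ p-2k+1\}$, with a logarithmic correction when $p=2k\ge4$. A kernel method attains all these rates. For $p>k$ and $s>1$, it also estimates the quantile sensitivities at the optimal rate.

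**Keywords:** quantile; sensitivity analysis; kernel method; metamodeling; minimax rate

## 1. INTRODUCTION

Quantiles measure financial risk and service quality, and they are often needed at many values of the model parameters. A bank may want its value-at-risk over a range of interest rates, and a hospital may want a waiting-time quantile over a range of service rates. We call the quantile, viewed as a function of the parameters, the quantile surface.

In many models, a run at $\theta$ yields both the output $L(\theta)$ and its pathwise derivative $D(\theta)$. Hong [1] showed that the gradient of the quantile $q(\theta)$ is $E[D(\theta)\mid L(\theta)=q(\theta)]$. Liu and Hong [2] assumed that $(L,D)$ has a joint density and estimated this gradient by a kernel method at the rate $n^{-2/5}$. This is slower than the rate of the sample quantile, because only outputs near $q(\theta)$ carry a relevant derivative. It is therefore natural to ask what pathwise derivatives, of first or higher order, are worth for estimating the quantile surface itself.

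Later work on quantile sensitivities concerns mainly a fixed parameter value. It includes conditional Monte Carlo (Fu et al. [3]), generalized likelihood ratios (Peng et al. [4]) and dependent outputs (Jiang and Fu [5]). Without derivatives, the classical mean square error (MSE) for an $s$-smooth quantile surface in $p$ variables is $n^{-2s/(2s+p)}$ (Stone [6], Chaudhuri [7]). For mean surfaces, Hall and Yatchew [8] and Dai and Chien [9] showed that derivative data reduce the effective dimension. These are the closest results that we know. They use the fact that differentiation commutes with expectation, which fails for quantiles. Chen and Kim [10] added estimated gradients to kriging models of value-at-risk. Huge and Savine [11] trained neural networks on pathwise derivatives, and Glasserman and Karmarkar [12] showed that this is biased for indicator payoffs. We know of no published minimax rates for quantile surfaces with derivative data.

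In this article, we construct an exactly unbiased estimator of the output distribution function at one parameter value from a run made at another. It is a kernel estimator whose bandwidth is the $k$-th power of the distance between the two values. The construction is related to Sobolev's integral representation [13], generalized winding numbers [14], and multilevel and debiased Monte Carlo [15, 16]. Our separation of transversal from tangential paths is borrowed from velocity averaging in kinetic theory [17]. The stochastic approximation argument [18] and the two-point method [19] are standard.

There are two main results. First, under a bound on the output density, each order of differentiation removes exactly one dimension from the problem, and the canonical rate $n^{-1/2}$ is attainable if and only if $k>p$. Second, a bounded version of the joint density assumed in [2] does not change the rate when $k=1$, but improves it polynomially whenever $p>k\ge2$. The upper and lower bounds match, including the logarithms.

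Section 2 states the assumptions and defines the estimator. Sections 3 and 4 give the two results. Section 5 discusses the bandwidth, Section 6 gives examples, and Section 7 concludes. The longer proofs are in the Appendix.

## 2. BACKGROUND

Let $B_r\subset\mathbb R^p$ be the closed ball of radius $r$ about the origin. A model is a jointly measurable random function $L(\theta)$ on $\Theta=B_3$. We estimate on $B_1$, which avoids boundary effects. Fix $\alpha\in(0,1)$, an integer $k\ge1$, and real numbers $s\ge k$ and $M\ge1$. Let $D=\nabla L$, let $F(\theta,x)=\Pr\{L(\theta)\le x\}$, and let $q(\theta)$ be the $\alpha$-quantile of $L(\theta)$.

Put $\ell=\lceil s\rceil-1$ and $m=p+4$. The norm $\|\cdot\|_s$ bounds the derivatives up to order $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. We write $|A|$ for Lebesgue measure, and call a number dyadic if it is an integer power of two. Positive constants $c$ and $C$ depend only on $p,k,s,\alpha,M$ and the kernel.

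**ASSUMPTION 1:** With probability 1 (w.p.1), $L$ and its derivatives up to order $k-1$ are Lipschitz on $\Theta$. With $\Lambda=1+\max_{1\le|\nu|\le k}\operatorname{ess\,sup}_\Theta|\partial^\nu L|$,
$$E[\Lambda^m 1\{L(\theta)\in A\}]\le M|A|\qquad\text{for all }\theta\in\Theta\text{ and Borel }A\subset\mathbb R .$$

**ASSUMPTION 2:** $\|q\|_s\le M$, and for each $\theta$ the density of $L(\theta)$ is at least $1/M$ on $[q(\theta)-1/M,\ q(\theta)+1/M]$.

**REMARK 1:** Only the quantile of interest must be smooth. The density need not be continuous. For $k=1$, the paths may have kinks, as in [1, 2].

A run at $\theta$ draws a fresh, independent copy of $L$ and returns $\partial^\nu L(\theta)$ for $|\nu|\le k$. A derivative that does not exist is reported as zero. A procedure makes $n$ runs and returns a function $\hat q$. Each design point may depend on earlier observations and on independent randomization. For a class $\mathcal C$ of models, define
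$$\mathcal R_n(\mathcal C)=\inf_{\text{procedures}}\ \sup_{L\in\mathcal C}\ \sup_{\theta_0\in B_1}E|\hat q(\theta_0)-q(\theta_0)|^2 .$$
When $s>1$, define $\mathcal R_n'(\mathcal C)$ in the same way for the quantile sensitivity $\nabla q$.

Let $K$ be a continuous density supported in $[-1,1]$, with distribution function $H$. Consider a run at $\theta$, a target point $\tau\in B_2$ and a level $x$. Put
$$\rho=|\theta-\tau|,\qquad T_j=\sum_{|\nu|\le j}\frac{\partial^\nu L(\theta)}{\nu!}(\tau-\theta)^\nu,\qquad U_j=\frac{x-T_j}{\rho^k},$$
and define
$$W(\tau,x)=3^p\,1\{\rho<1\}\Big[H(U_{k-1})+\frac kp\,(\rho^{-p}-1)\,K(U_{k-1})\,U_k\Big].\tag{1}$$
For $k=1$, the second term combines $K((x-L)/\rho)$ and $K((x-L)/\rho)D$. These are the summands in the denominator and numerator of the estimator of [2], with bandwidth $\rho$.

**LEMMA 1:** Suppose that Assumption 1 holds and that $\theta$ is uniform on $\Theta$ and independent of $L$. Then $E[W(\tau,x)]=F(\tau,x)$, and w.p.1
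$$|W(\tau,x)|\le C+C\Lambda\rho^{-p}\,1\{\rho<1,\ |L(\tau)-x|\le C\Lambda\rho^k\}.\tag{2}$$

**PROOF:** Taylor's theorem gives $|T_{k-1}-L(\tau)|+|T_k-T_{k-1}|\le C\Lambda\rho^k$. Since $K(U_{k-1})\ne0$ forces $|U_{k-1}|\le1$, Eq. (2) follows. Splitting $\Lambda$ into dyadic ranges, Assumption 1 gives
$$E[\Lambda\,1\{|L(\tau)-x|\le C\Lambda\rho^k\}]\le C\rho^k.$$
Hence $W$ is integrable.

Fix a path with $L(\tau)\neq x$, and put $\theta=\tau+\rho e$ for a unit vector $e$. The function $T_{k-1}$ is Lipschitz in $\rho$, and its derivative telescopes. For almost every $e$ and $\rho$, this gives $\rho\,dT_{k-1}/d\rho=-k(T_k-T_{k-1})$, and so $dU_{k-1}/d\rho=-kU_k/\rho$. Therefore
$$-\frac{d}{d\rho}\big[(1-\rho^p)H(U_{k-1})\big]=p\rho^{p-1}\Big[H(U_{k-1})+\frac kp(\rho^{-p}-1)K(U_{k-1})U_k\Big].$$
As $\rho\to0$, $H(U_{k-1})\to1\{L(\tau)<x\}$. Integrating over $\rho\in(0,1)$ and averaging over $e$ gives $E[W\mid L]=1\{L(\tau)<x\}$. □

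We now define the estimator. Make $n$ runs at independent uniform points of $\Theta$, and let $W_i$ be (1) for run $i$. The same runs serve every $\theta_0\in B_1$. For a bandwidth $\delta\le1/8$, let
$$Z(z)=(z^\nu)_{|\nu|\le\ell},\qquad u_\beta(\theta)=\beta\cdot Z\big((\theta-\theta_0)/\delta\big),\qquad \mathcal B=\{\beta:|\beta_\nu|\le M\delta^{|\nu|}\},$$
$$G_i(\beta)=\int_{B_1}Z(z)\,\big[W_i\big(\theta_0+\delta z,\ u_\beta(\theta_0+\delta z)\big)-\alpha\big]\,dz .$$
Evaluating this integral requires no further runs. Starting from $\beta^{(1)}=0$, set
$$\beta^{(i+1)}=\Pi_{\mathcal B}\Big(\beta^{(i)}-\frac{G_i(\beta^{(i)})}{\mu i}\Big),\qquad \hat u=u_{\beta^{(n+1)}}.\tag{3}$$
Here $\Pi_{\mathcal B}$ is Euclidean projection, and $\mu>0$ is a sufficiently small constant depending on $p,s,M$. We estimate $q(\theta_0)$ by $\hat u(\theta_0)$ and $\nabla q(\theta_0)$ by $\nabla\hat u(\theta_0)$.

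The error is governed by the second moment of
$$S_\beta=\int_{B_1}\big|W_1\big(\theta_0+\delta z,\ u_\beta(\theta_0+\delta z)\big)\big|\,dz,$$
through the following lemma, which is proved in the Appendix.

**LEMMA 2:** Suppose that Assumptions 1–2 hold and that $1+E[S_\beta^2]\le\sigma^2$ for all $\beta\in\mathcal B$. Then, for $n\ge2$,
$$E|\hat u(\theta_0)-q(\theta_0)|^2\le C(\delta^{2s}+\sigma^2/n).$$
If $s>1$, the same bound holds for $\delta^2E|\nabla\hat u(\theta_0)-\nabla q(\theta_0)|^2$.

## 3. OUTPUTS WITH A BOUNDED DENSITY

Let $\mathcal P$ be the class of models that satisfy Assumptions 1–2. Define
$$v(\delta)=\int_\delta^1\rho^{k-p-1}\,d\rho ,$$
and let $\delta_n$ solve $n\delta^{2s}=v(\delta)$. The next two lemmas are proved in the Appendix.

**LEMMA 3:** Under Assumption 1, $1+E[S_\beta^2]\le Cv(\delta)$ for all $\beta\in\mathcal B$.

**LEMMA 4:** There is $M_0=M_0(p,k,s,\alpha)$ such that, for $M\ge M_0$ and large $n$, $\mathcal R_n(\mathcal P)\ge c\delta_n^{2s}$. If also $p>k$ and $s>1$, then $\mathcal R_n'(\mathcal P)\ge c\delta_n^{2s-2}$.

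**THEOREM 1:** Let $s\ge k$ and $M\ge M_0$. As $n\to\infty$,
$$\mathcal R_n(\mathcal P)\asymp\delta_n^{2s}\asymp\begin{cases}1/n,&p<k,\\ (\log n)/n,&p=k,\\ n^{-2s/(2s+p-k)},&p>k.\end{cases}$$
If $p>k$ and $s>1$, then $\mathcal R'_n(\mathcal P)\asymp\delta_n^{2s-2}$. The estimator (3) with $\delta=\delta_n$ attains these rates.

**PROOF:** Lemmas 2 and 3 give the upper bounds, and Lemma 4 gives the lower bounds. In the three cases, $v(\delta)$ is of order $1$, $\log(1/\delta)$ and $\delta^{k-p}$, respectively. □

The rate has a simple interpretation. A run at distance $\rho$ predicts $L(\tau)$ to within about $\rho^k$, so it leaves the event $\{L(\tau)\le x\}$ undecided with probability about $\rho^k$. Only a fraction $\rho^p$ of the runs lie that close to $\tau$. Each scale therefore contributes $\rho^{k-p}$ to the variance, and $v(\delta)$ adds up these contributions.

For a scalar parameter, first derivatives suffice to estimate a mean surface with MSE $O(1/n)$ [8, 9]. For a quantile surface they leave an unavoidable factor $\log n$, and second derivatives remove it.

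**REMARK 2:** If $k>p$, then (2) and Assumption 1 give $E[W^2]\le C+C\int_0^1\rho^{k-p-1}d\rho<\infty$. In this case $n^{-1}\sum_iW_i(\tau,x)$ is unbiased for $F(\tau,x)$ and obeys the ordinary central limit theorem, with no bandwidth to select.

## 4. OUTPUTS WITH A BOUNDED JOINT DENSITY

We now add a quantitative form of the joint density assumption of [2].

**ASSUMPTION 3:** $E[\Lambda^m1\{(L(\theta),D(\theta))\in A\}]\le M|A|$ for all $\theta\in\Theta$ and Borel $A\subset\mathbb R^{1+p}$.

Let $\mathcal P^\circ$ be the class of models that satisfy Assumptions 1–3. Define
$$v^\circ(\delta)=\int_\delta^1\rho^{k-p-1}\min\{1,\rho^k/\delta\}\,d\rho ,$$
and let $\delta_n^\circ$ solve $n\delta^{2s}=v^\circ(\delta)$. If $k=1$, then $v^\circ=v$. For $k\geq2$, splitting the integral at $\delta^{1/k}$ gives
$$v^\circ(\delta)\asymp\begin{cases}v(\delta),&p\le k,\\ \delta^{1-p/k},&k<p<2k,\\ \delta^{-1}\log(1/\delta),&p=2k,\\ \delta^{2k-1-p},&p>2k.\end{cases}\tag{4}$$
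The next two lemmas are also proved in the Appendix.

**LEMMA 5:** Under Assumptions 1 and 3, $1+E[S_\beta^2]\le Cv^\circ(\delta)$ for all $\beta\in\mathcal B$.

**LEMMA 6:** Lemma 4 remains true with $\mathcal P^\circ$ and $\delta_n^\circ$ in place of $\mathcal P$ and $\delta_n$.

**THEOREM 2:** Let $s\ge k$, $M\ge M_0$ and $d=\max\{(p-k)/k,\ p-2k+1\}$. As $n\to\infty$,
$$\mathcal R_n(\mathcal P^\circ)\asymp(\delta_n^\circ)^{2s}\asymp\begin{cases}1/n,&p<k,\\ (\log n)/n,&p=k,\\ \big((\log n)/n\big)^{2s/(2s+1)},&p=2k\ge4,\\ n^{-2s/(2s+d)},&\text{otherwise.}\end{cases}$$
If $p>k$ and $s>1$, then $\mathcal R_n'(\mathcal P^\circ)\asymp(\delta_n^\circ)^{2s-2}$. The estimator (3) with $\delta=\delta_n^\circ$ attains these rates.

**PROOF:** Combine Lemmas 2, 5 and 6 with Eq. (4). □

Intuitively, Assumption 3 makes most paths cross the quantile surface at an angle. Such a path is undecided on only a fraction $\rho^k/\delta$ of a window of radius $\delta$, which explains the extra factor in $v^\circ$. When $k<p<2k$, the error is dominated by runs at distance $\delta^{1/k}$, far outside the window. This is the source of the fractional dimension $(p-k)/k$.

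**REMARK 3:** In the models used to prove Lemma 6, the sample paths and the whole function $F$ have bounded $\|\cdot\|_s$ norms. Adding these two assumptions, with large enough bounds, would not improve the rates in Theorem 2.

## 5. SELECTION OF $\delta_n$

By Lemma 2, any bandwidth of the same order as $\delta_n$ or $\delta_n^\circ$ is rate optimal for the corresponding class. For $p>k$, this means $n^{-1/(2s+p-k)}$ under Assumptions 1–2. Under Assumption 3, it means $n^{-1/(2s+d)}$, or $((\log n)/n)^{1/(2s+1)}$ when $p=2k\ge4$.

For $p\le k$, the value of $s$ need not be known. The upper bounds do not use the condition $s\ge k$, so they may be applied with $s=1$. A locally constant fit with $\delta=n^{-1/2}$ then attains the optimal rate for $q$.

## 6. EXAMPLES

The examples below are analytical. We report no numerical experiments.

### 6.1. A Portfolio Example

Let $L(\theta)=X_0+\sum_{j=1}^pX_je^{-\theta_j}$ be the present value of cash flows that are jointly normal with a nonsingular covariance matrix. Then $\Lambda\le1+e^3\max_j|X_j|$, the vector $(L,D)$ is an invertible linear function of the cash flows, and $q$ is smooth. Assumptions 1–3 thus hold for every $k$ and $s$ with a suitable $M$.

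For $p=4$ and $s=3$, the minimax root mean square errors over the two classes are as follows. The classical rate without derivatives is $n^{-3/10}$.

| Order $k$ | Assumptions 1–2 | Assumptions 1–3 |
|---|---|---|
| 1 | $n^{-1/3}$ | $n^{-1/3}$ |
| 2 | $n^{-3/8}$ | $((\log n)/n)^{3/7}$ |
| 3 | $n^{-3/7}$ | $n^{-9/19}$ |

### 6.2. A Queueing Example

Let $L$ be the sojourn time of a fixed customer in an initially empty $M/M/1$ queue. The parameter is the mean service time, which ranges over a compact interval of $(0,\infty)$, rescaled to $\Theta$. The path is Lipschitz, with a constant bounded by a multiple of the total service requirement.

The customer's own exponential service time is an independent summand of $L$. This gives Assumption 1 with $k=1$, which in turn makes $F$ Lipschitz in $\theta$. The customer has no wait with probability bounded away from zero, which gives the lower bound on the density. Hence $q$ is Lipschitz and Assumption 2 holds with $s=1$. The estimator (3) therefore has MSE $O((\log n)/n)$ throughout $B_1$, although no parameter value is simulated twice.

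## 7. CONCLUSIONS

Under Assumptions 1–2, pathwise derivatives up to order $k$ remove $k$ dimensions from the estimation of a quantile surface. A bounded joint density of the output and its gradient removes more when $p>k\ge2$. In both cases, one kernel method with a uniform design attains the best rate available to any sequential procedure.

The results concern independent runs. They do not cover common random numbers, adaptation to unknown $s$ and $M$, or the optimal rate for the sensitivities when $p\le k$.

## APPENDIX

**PROOF OF LEMMA 2:** Let $\beta^*\in\mathcal B$ be the coefficient vector of the degree-$\ell$ Taylor polynomial $u_*$ of $q$ at $\theta_0$. Then $|u_*-q|\le C\delta^s$ on $\theta_0+\delta B_1$. On this set, $|u_\beta-q|\le C$ for $\beta\in\mathcal B$. Assumptions 1–2 therefore give
$$F(\theta,u_\beta(\theta))-\alpha=\bar g(\theta)\,[u_\beta(\theta)-q(\theta)],\qquad c\le\bar g\le M.$$
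By Lemma 1, with all functions evaluated at $\theta_0+\delta z$,
$$\begin{aligned}(\beta-\beta^*)\cdot E[G_i(\beta)]&=\int_{B_1}\bar g\,(u_\beta-u_*)(u_\beta-q)\,dz\\&\ge\frac12\int_{B_1}\bar g\,\big[(u_\beta-u_*)^2-(u_*-q)^2\big]dz\ \ge\ \mu|\beta-\beta^*|^2-C\delta^{2s}.\end{aligned}$$
The last step holds for small $\mu$, because the monomials are linearly independent on $B_1$.

Also $E|G_i(\beta)|^2\le C\sigma^2$, and run $i$ is independent of $\beta^{(i)}$. Since projection is nonexpansive, $e_i=E|\beta^{(i)}-\beta^*|^2$ satisfies
$$e_{i+1}\le(1-2/i)\,e_i+C\delta^{2s}/i+C\sigma^2/i^2 .$$
Multiplying by $i(i-1)$ and summing over $2\le i\le n$ gives $e_{n+1}\le C(\delta^{2s}+\sigma^2/n)$. The constant and linear coefficients give the two claims. □

**PROOF OF LEMMAS 3 AND 5:** Let $Q=\theta_0+\delta B_1$ and $R=L-u_\beta$. For dyadic $\lambda\ge1$, let $\mathcal E_\lambda=\{\lambda\le\Lambda<2\lambda\}$. For dyadic $\rho\le1$, put
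$$r=\min\{\rho,\delta\},\qquad \epsilon=C\lambda\rho^k,\qquad \Gamma=\{\tau\in Q:|R(\tau)|\le\epsilon\}.$$
By (2), on $\mathcal E_\lambda$ we have $S_\beta\le C+C\lambda\sum_\rho I_\rho(\theta)$, where $\theta$ is the design point and
$$I_\rho(\theta)=(\delta\rho)^{-p}\,\big|\{\tau\in\Gamma:\rho/2<|\tau-\theta|\le\rho\}\big| .$$
Two points of $Q$ within distance $\rho$ of $\theta$ are within distance $2r$ of each other. Expanding the square therefore gives
$$\int I_\rho(\theta)^2\,d\theta\le C\delta^{-2p}\rho^{-p}\int_Q1\{\tau\in\Gamma\}\,|\Gamma\cap(\tau+B_{2r})|\,d\tau.\tag{5}$$
By Assumption 1, $\Pr\{\tau\in\Gamma,\ \mathcal E_\lambda\}\le C\lambda^{-m}\epsilon$. Bounding the last measure in (5) by $Cr^p$, we obtain
$$E[I_\rho^2;\mathcal E_\lambda]\le C\lambda^{1-m}(r/\delta)^p\rho^{k-p}.\tag{6}$$

Now suppose that Assumption 3 holds and $p>k\ge2$. In all other cases $v^\circ\asymp v$, and Lemma 5 follows from Lemma 3.

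Let $\eta=|\nabla R(\tau)|$. On $\mathcal E_\lambda$, the gradient $\nabla R$ is $C\lambda$-Lipschitz. Suppose that $\eta\ge C_1\lambda r$ for a large constant $C_1$. Then $R$ increases at rate at least $\eta/2$ in the direction $\nabla R(\tau)$ throughout the convex set $Q\cap(\tau+B_{2r})$. Integrating along lines in this direction gives
$$|\Gamma\cap(\tau+B_{2r})|\le Cr^{p-1}\epsilon/\eta.$$

Next use Assumption 3 on $\{\eta\le1\}$, where $1/\eta$ is integrable because $p\ge2$, and Assumption 1 on $\{\eta>1\}$. This gives
$$E[\eta^{-1};\ \tau\in\Gamma,\ \mathcal E_\lambda]\le C\lambda^{-m}\epsilon .$$
For the remaining paths, Assumption 3 gives
$$\Pr\{\eta<C_1\lambda r,\ \tau\in\Gamma,\ \mathcal E_\lambda\}\le C\lambda^{-m}\epsilon(\lambda r)^p .$$
The expectation on $\mathcal E_\lambda$ of the integrand on the right of (5) is thus at most $C\lambda^{-m}r^p\epsilon\,[\epsilon/r+(\lambda r)^p]$. Since $r^p\le\rho^k/r$, combining this with (6) yields
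$$E[I_\rho^2;\mathcal E_\lambda]\le C\lambda^{p+1-m}(r/\delta)^p\rho^{k-p}\min\{1,\rho^k/r\}.\tag{7}$$

It remains to sum over $\rho$. For $\rho>4\delta$, the function $I_\rho$ vanishes unless $\rho/4\le|\theta-\theta_0|\le2\rho$. These supports have bounded overlap, so the second moments add, up to a constant. Apart from the power of $\lambda$, their sum is at most $Cv(\delta)$ by (6), and at most $Cv^\circ(\delta)$ by (7).

For $\rho\le4\delta$, the bounds (6) and (7) decrease geometrically as $\rho$ decreases. By Minkowski's inequality, these terms contribute at most $C\delta^{k-p}\le Cv(\delta)$ and $C\delta^{2k-1-p}\le Cv^\circ(\delta)$, respectively.

Finally, $\lambda^2\cdot\lambda^{p+1-m}=\lambda^{-1}$ is summable over dyadic $\lambda\geq 1$, and $v(\delta),v^\circ(\delta)\ge c$. □

**PROOF OF LEMMAS 4 AND 6:** In this proof, constants do not depend on $M$. Lemma 4 for $p\le k$ follows from Lemma 6, because $\mathcal P^\circ\subset\mathcal P$ and $v^\circ\asymp v$. We treat the remaining cases together.

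*Step 1: a reference model.* Let $X$ have a density whose square root is smooth and compactly supported. Choose it so that the density equals a constant $\kappa>0$ on $[-4,4]$ and $\Pr\{X\le0\}=\alpha$.

Let $f_1,\dots,f_N$ be the standard basis of the real trigonometric polynomials of degree at most $k$ in each variable. Any prescribed derivatives of order at most $k$ at a point can be matched by a combination of the $f_j$. Its coefficients can be chosen linear in the data, with a bound independent of the point. Indeed, a nonzero trigonometric polynomial of degree $k$ in one variable has no zero of order $2k+1$, and the claim follows by taking tensor products and translating.

Let $\xi_1,\dots,\xi_N$ be i.i.d., symmetric and independent of $X$. Give them a density with a smooth square root and with support so small that $|\sum_j\xi_jf_j|\le1/8$ everywhere. For $\gamma\in(0,1]$, put
$$Y(\theta)=\gamma^k\sum_j\xi_jf_j(\theta/\gamma),\qquad L^0(\theta)=X+Y(\theta).$$
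Then $\Pr\{L^0(\theta)\le x\}=\alpha+\kappa x$ for $|x|\le3$, so the quantile surface of $L^0$ is zero.

*Step 2: the alternative.* In the first row of the following table, let $\delta=\delta_n$ and $\bar v=v(\delta)$. In the other rows, let $\delta=\delta_n^\circ$ and $\bar v=v^\circ(\delta)$.

| Class | Case | $\gamma$ | Pairs $(\rho,w)$ |
|---|---|---|---|
| $\mathcal P$ | $p>k$ | $\delta$ | $(\delta,\delta^k)$ |
| $\mathcal P^\circ$ | $p<k$ | 1 | $(1,1)$ |
| $\mathcal P^\circ$ | $p=k$ | 1 | $(\rho,\rho^k)$ for dyadic $\rho\in[\delta^{1/k},1]$ |
| $\mathcal P^\circ$ | $k<p<2k$ | 1 | $(\delta^{1/k},\delta)$ |
| $\mathcal P^\circ$ | $p=2k\ge4$ | 1 | $(\rho,\delta)$ for dyadic $\rho\in[\delta,\delta^{1/k}]$ |
| $\mathcal P^\circ$ | $p>2k$, or $k=1<p$ | 1 | $(\delta,\delta)$ |

Let $J$ be the number of pairs. By (4) and the corresponding orders of $v$, every row satisfies
$$\delta\le\rho\le\gamma,\qquad \rho^k\le w,\qquad J^{-2}\sum_{(\rho,w)}\rho^{p-2k}w\le C/\bar v.\tag{8}$$

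Let $\chi$ on $\mathbb R^p$ and $\zeta$ on $\mathbb R$ be smooth functions with values in $[0,1]$. Each equals 1 on the ball of radius $1/2$ and vanishes outside the unit ball. For a small constant $\epsilon_0$, put $a=\epsilon_0\delta^s$. For $\theta_0\in B_{1/2}$, define
$$\psi(t,y)=\frac aJ\sum_{(\rho,w)}\chi(t/\rho)\,\zeta(y/w),\qquad L^1(\theta)=L^0(\theta)+\psi\big(\theta-\theta_0,\ L^0(\theta_0)\big).$$
The alternative model equals $L^0$ or $L^1$ according to an independent fair coin. Let $q_1$ be its quantile surface. Since $L^0\le L^1\le L^0+a$, we have $0\le q_1\le a$.

*Step 3: information.* Let $\xi=(X,\xi_1,\dots,\xi_N)$, with density $\pi$. Write $y=L^0(\theta_0)=b\cdot\xi$, where $b$ is bounded and has first coordinate 1. Fix a design point $\theta$ and let $t=\theta-\theta_0$.

By Step 1, a function $\gamma^k\sum_j\Delta_j(y)f_j(\cdot/\gamma)$ matches the derivatives of $\psi(\cdot-\theta_0,y)$ at $\theta$ up to order $k$. Let $\Delta(y)$ be its coefficient vector, with a zero in the $X$ coordinate. A run of $L^1$ at $\theta$ then returns exactly what a run of $L^0$ returns with $\xi$ replaced by
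$$\Phi(\xi)=\xi+\Delta(b\cdot\xi).$$

Consider one summand of $\psi$, without the factor $a/J$. Its contribution to $\Delta$ vanishes unless $|t|\le\rho$ and $|y|\le w$. It is at most $C\sum_{j\le k}\gamma^{j-k}\rho^{-j}\le C\rho^{-k}$ in size.

Its contribution to $b\cdot\Delta'(y)$ is the value at $\theta_0$ of a function whose derivatives at $\theta$ of order $j\le k$ are $O(\rho^{-j}/w)$. The derivatives of order $k+1$ of this function are $O(\gamma^{-1}\rho^{-k}/w)$ everywhere. Since $|t|\le\rho\le\gamma$, Taylor's theorem bounds the value by $C/w\le C\rho^{-k}$. Hence
$$|\Delta(y)|+|b\cdot\Delta'(y)|\le h(t,y):=\frac{Ca}{J}\sum_{(\rho,w)}\rho^{-k}\,1\{|t|\le\rho,\ |y|\le w\}.$$
This sum is at most a constant times its largest term. Using $s\ge k$ and (8), we get
$$h\le C\epsilon_0,\qquad \iint h^2\,dt\,dy\le Ca^2/\bar v=C\epsilon_0^2/n.\tag{9}$$

For small $\epsilon_0$, $\Phi$ is a diffeomorphism with Jacobian $1+b\cdot\Delta'\in[1/2,3/2]$. Let $\tilde\pi$ be the density of $\Phi(\xi)$. Because $\sqrt\pi$ is Lipschitz and compactly supported, a change of variables gives
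$$\int(\sqrt\pi-\sqrt{\tilde\pi})^2=\int\Big(\sqrt{\pi(\xi)}-\sqrt{(1+b\cdot\Delta')\,\pi(\Phi(\xi))}\Big)^2d\xi\le C\int h(t,y)^2\,dy .$$
The Kullback–Leibler divergence is at most the chi-square divergence, so
$$\mathrm{KL}\Big(\pi\,\Big\|\,\frac{\pi+\tilde\pi}2\Big)\le\frac12\int\frac{(\pi-\tilde\pi)^2}{\pi+\tilde\pi}\le\int(\sqrt\pi-\sqrt{\tilde\pi})^2 .$$

Fix any procedure. By data processing and the chain rule, the divergence of its full record under the reference model from that under the alternative is at most
$$C\sum_{i=1}^nE_0\int h(\theta_i-\theta_0,y)^2\,dy.$$
Here $E_0$ refers to the reference model, which does not depend on $\theta_0$. Averaging over $\theta_0\in B_{1/2}$ and using (9), we find a $\theta_0$ for which this divergence is at most $C\epsilon_0^2\le1/2$.

*Step 4: both models lie in the class.* The derivatives of $L^0$ and $L^1$ up to order $k$ are bounded by $C$, because $a\rho^{-k}\le\epsilon_0$. Given $\xi_1,\dots,\xi_N$, the output $L^1(\theta)$ is a function of $X$ with derivative $1+\partial_y\psi\in[1/2,3/2]$. Both models therefore satisfy Assumption 1 for large $M$. Both have density at least $\kappa/2$ on $[-3,3]$.

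When $\gamma=1$, the pair $(L^1(\theta),\nabla L^1(\theta))$ is the image of $\Phi(\xi)$ under a bounded linear map with a bounded right inverse. The vector $\Phi(\xi)$ has bounded density and bounded support. The same holds for $L^0$ and $\xi$, so Assumption 3 follows.

It remains to bound $\|q_1\|_s$. In the first row, $|Y(\theta)-Y(\theta_0)|\le w/4$ and $a\le w/8$. For $|x|\le w/8$, we claim that
$$\{L^1(\theta)\le x\}=\{L^0(\theta)+a\chi(t/\delta)\le x\}.$$
If $|L^0(\theta_0)|\le w/2$, the cutoff $\zeta$ equals 1. Otherwise $|L^0(\theta)|>w/4$, and the sign of $L^0(\theta)$ decides both events. This proves the claim. Thus $q_1(\theta)=a\chi(t/\delta)/2$, and $\|q_1\|_s\le C$.

In the other rows, $\rho,w\ge\delta$, so $\|\psi\|_s\le C\epsilon_0$. Let $\phi(t,\cdot)$ be the inverse of $y\mapsto y+\psi(t,y)$, and let $F_X$ be the distribution function of $X$. Then
$$\Pr\{L^1(\theta)\le x\}=E\,F_X\big(\phi(t,\ x-Y(\theta)+Y(\theta_0))-Y(\theta_0)\big).$$
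For $s\ge1$, Hölder bounds are preserved by composition, and by inversion in a variable whose derivative is bounded away from zero. The derivatives of $Y$ of each order are bounded, since $\gamma=1$. The distribution function of the alternative is therefore bounded in $\|\cdot\|_s$, and the implicit function theorem gives $\|q_1\|_s\le C$. Moreover, $\psi(0,y)=a$ for $|y|\le\delta/2$, and $a\le\delta/4$. Hence $q_1(\theta_0)=a/2$ in these rows as well.

*Step 5: conclusion.* By Pinsker's inequality, the two laws of the record are within total variation distance $1/2$. If the two values of a real target differ by $z$, any estimator then has MSE at least $z^2/16$ under one of the two models (Tsybakov [19], Chapter 2). Since $q_1(\theta_0)=a/2$, this proves $\mathcal R_n\ge c\delta^{2s}$.

Now let $p>k$ and $s>1$. Let $\theta$ be obtained from $\theta_0$ by adding $C_2\delta$ to the first coordinate, where $C_2\ge1$ is a constant. In the first row, $q_1(\theta)=0$.

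In the other rows with $p>k$, every $w$ equals $\delta$. For large $n$, the linear form $Y(\theta)-Y(\theta_0)$ has a coefficient of size at least $cC_2\delta$. The pair $(L^0(\theta_0),L^0(\theta))$ thus has a density bounded by $C/(C_2\delta)$. It follows that
$$\big|\Pr\{L^1(\theta)\le x\}-\Pr\{L^0(\theta)\le x\}\big|\le\Pr\{|L^0(\theta)-x|\le a,\ |L^0(\theta_0)|\le\delta\}\le Ca/C_2 .$$
For large $C_2$, this gives $q_1(\theta)\le a/4$.

By the mean value theorem, $|\nabla q_1|\ge a/(4C_2\delta)$ at some point between $\theta_0$ and $\theta$. This point lies in $B_1$ for large $n$. The two-point bound at this point gives $\mathcal R_n'\ge c\delta^{2s-2}$. □
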